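# How Large Must the Proxy Be? Uncertainty Transfer across Width and Depth under μP

Claude

*Autonomous unpublished manuscript*

## Abstract

A small network can stand in for a large one in a Laplace approximation when their outputs and prior kernels agree. Bergna et al. (2026) proved that a rescaled prior kernel converges as the width grows under the Maximal Update Parametrization (μP). Their theorem concerns MLPs of fixed depth on fixed data, and it has no rate. We give a prior for residual networks of width $n$ and depth $L$, including Transformers trained by AdamW. For smooth activations, we prove that after a fixed number of steps its kernel lies within $\widetilde O(n^{-1/2}+L^{-1})$ of a deterministic limit. Both exponents are optimal. The number of training examples, the context length and the vocabulary size enter only through logarithms. We deduce finite-size guarantees for transferring posterior covariances, prior precisions and decisions. For ReLU we obtain convergence without a rate, which recovers the earlier theorem.

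## 1 Introduction

Linearized Laplace inference (MacKay, 1992; Immer et al., 2021) attaches error bars to a trained network. Their size is set by a prior precision $\lambda$, which is costly to tune on a large network. Bergna et al. (2026) proposed σTransfer, which tunes it on a small proxy. Their guarantees rest on their Theorem 1: for a ReLU MLP trained for a fixed number of μP steps, a suitably scaled prior kernel has an infinite-width limit.

How large must the proxy be? That theorem does not say, and it holds the depth and the data fixed while the width grows. A practical proxy has far fewer neurons per layer than there are training examples. It may also be shallower than the target, and it is often a Transformer. Bergna et al. leave the required width, the Transformer case, and joint growth of width and depth open.

We answer these three questions for smooth networks with residual branches scaled by $1/L$, and we remove the restriction to fixed data. The results form the chain

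$$
\underbrace{\|K_{n,L}-K_\infty\|_{\max}=\widetilde O\big(n^{-1/2}+L^{-1}\big)}_{\text{prior kernel}}
\ \Longrightarrow\ \text{covariance error}
\ \Longrightarrow\ \text{excess NLL and decision loss}.
$$

Our contributions are:

1. *A prior for width and depth.* Inside residual branches, the σTransfer variances are multiplied by $L$.
2. *A finite-size kernel theorem.* Width $\widetilde O(\varepsilon^{-2})$ and depth $\widetilde O(\varepsilon^{-1})$ reproduce every output and kernel entry to accuracy $\varepsilon$, even when the training set is much larger than the network.
3. *A quantitative Master Theorem.* We bound the error of a class of tensor programs by a quantity that is polylogarithmic in the number of instructions.

## 2 Related work

Tensor Programs give infinite-width limits for computations of fixed length (Yang and Hu, 2021; Yang and Littwin, 2023). Rates are known for the Gaussian-process limit (Agazzi et al., 2026) and for training in the kernel regime (arXiv:2612.37191). Under μP, Wen et al. (2026) prove a central limit theorem that covers polynomial MLPs. Altrock and Dereich (2026) obtain convergence uniformly over compact sets of test inputs. Both works fix the architecture and the training batches.

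The closest joint limit is due to Chaintron, Chizat and Maass (2026). They study residual two-layer perceptron blocks under clipped gradient descent. At equal widths, their error for outputs and hidden states is $O(n^{-1/2}+L^{-1/2})$, with constants that are super-exponential in the number of examples. They ask for a better dependence on that number. They also conjecture an output error that reduces to $n^{-1/2}+L^{-1}$ at equal widths. We prove this upper bound, up to logarithms, for Gaussian initialization and without clipping. Our theorem also covers attention, AdamW and the kernel.

Gibson and Reisinger (2026) send the depth and the number of heads to infinity under AdamW. Zhang and Hayou (2026) treat linear networks with $L^{-1/2}$ branches. Bordelon et al. (2024) derive Transformer limits by physics methods. The depth scaling that we use for training is CompleteP (Dey et al., 2025).

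Our proof borrows several ideas. Interpolation between one system and independent smaller ones is due to Guerra and Toninelli (2002). Golikov and Yang (2022) interpolate between weight distributions in tensor programs. Lemma 3 uses a finite-dimensional form of the change of variables of Ramer (1974), and Lemma 4 uses the Poisson estimator (see Beskos et al., 2006). The ReLU smoothing and the last step of Theorem 3 follow Bergna et al.

## 3 Preliminaries

**Linearized Laplace.** Let $X$ be a finite list containing all training and evaluation examples, and let $D\subseteq X$ be the data used for the posterior. Write $f$ for the trained outputs on $X$ and $J$ for their parameter Jacobian. Let $\Omega$ be the Hessian of the summed negative log-likelihood (NLL) on $D$ with respect to the outputs, extended by zero. For the prior $\mathcal N(0,\lambda^{-1}S)$, the posterior mean is $f$, and the prior kernel and posterior covariance are

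$$
K=JSJ^\top,\qquad C^\lambda=J(J^\top\Omega J+\lambda S^{-1})^{-1}J^\top. \tag{1}
$$

We write $\|\cdot\|_{\max}$ for the largest absolute entry. On $\mathbb R^n$, $|u|$ is the Euclidean norm, $\langle u,v\rangle=u^\top v/n$, and $\|u\|=|u|/\sqrt n$.

**Width and depth scaling.** The network has $L$ residual layers whose branches are multiplied by $1/L$. Step $t$ uses the average loss $\mathcal L_t$ over a minibatch of any size. Each parameter is updated entrywise by

$$
\theta_{t+1}=c_t\theta_t-\eta\,Q_t\big(\gamma\,\partial_\theta\mathcal L_0,\dots,\gamma\,\partial_\theta\mathcal L_t\big). \tag{2}
$$

Here $c_t\in[0,1]$ is weight decay, $Q_t$ is the optimizer, and $\eta,\gamma$ are given in the table below. Outside the branches this is μP.

## 4 Method: a prior for width and depth

**The transfer problem.** The Jacobian of a branch carries a factor $1/L$. Under a prior that ignores depth, each branch therefore contributes order $L^{-2}$ to $K$, and their total contribution vanishes.

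**The prior kernel.** We give each parameter the prior variance factor $\eta\gamma$.

| Parameter | $\eta$ | $\gamma$ | Entry of $S$ |
|---|---|---|---|
| Hidden matrix outside the branches | $1/n$ | $n$ | $1$ |
| Embedding, readout or hidden bias outside the branches | $1$ | $n$ | $n$ |
| Output bias | $1$ | $1$ | $1$ |
| Matrix in a branch | $1/n$ | $nL$ | $L$ |
| Bias in a branch | $1$ | $nL$ | $nL$ |

The first three rows are σTransfer. Consider a linear layer with input $u_s$ at position $s$. Let $r_s$ be $\gamma$ times the gradient of one network output with respect to the layer's output at $s$. Use primes for a second example and output. The layer's matrix and bias contribute

$$
\frac n\gamma\sum_{s,s'}\langle r_s,r'_{s'}\rangle\big(1+\langle u_s,u'_{s'}\rangle\big) \tag{3}
$$

to $K$. The branches thus contribute an average over depth.

## 5 Theoretical guarantees

Put $M=L\,|X|\,n_{\rm ctx}\,d_{\rm in}\,d_{\rm out}$, where the last three factors are the context length and the input and output dimensions. The symbol $\widetilde O$ hides a constant and a power of $\log(nM/\delta)$. Appendix C contains the formal statements and proofs.

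**Theorem 1 (Prior-kernel stability; informal).** *Train a smooth MLP, residual network or Transformer of Appendix B for a fixed number of steps. With probability $1-\delta$, every output and every entry of $K_{n,L}$ is within $\widetilde O(n^{-1/2})$ of a deterministic infinite-width limit. That limit is within $\widetilde O(1/L)$ of a limit that does not depend on depth.*

The usual proof of such limits conditions each random matrix on its earlier products with vectors. With more than $n$ examples, those products can reveal the whole matrix. We instead interpolate between one network of width $2n$ and two independent networks of width $n$. The derivative along this path is controlled by differences between the two halves, and symmetry and concentration make those differences small. A second interpolation doubles the depth.

**Theorem 2 (Posterior-covariance stability; informal).** *If the outputs and kernels of two networks agree to accuracy $\varepsilon$, then their matrices $\lambda C^\lambda$ agree to accuracy $O(\varepsilon(1+|D|/\lambda))$.*

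**Theorem 3 (Precision and decision transfer; informal).** *A precision selected on the proxy from $[\lambda_-,\lambda_+]$ costs the target $O(\varepsilon(1+\lambda_-^{-1}+|D|\lambda_-^{-2}))$ in mean validation NLL. The same bound holds for the loss from using the proxy's decision under any Lipschitz score.*

**Scope.** Theorem 1 also holds for the kernel of a subset of layers, such as the readout. If proxy and target have the same depth, the $1/L$ term disappears. Corollary 1 treats ReLU and Lipschitz optimizers under a uniform version of the kink condition of Bergna et al.

## 6 Results in three solvable cases

Take no training steps, one position, one output, zero biases, and identity input and output modules. Let $X$ consist of $m$ distinct one-hot vectors, embedded by a standard Gaussian matrix $E\in\mathbb R^{n\times m}$. Use the kernel of the readout weights.

**Width.** With zero branches, $K_{n,L}=E^\top E/n$ and the limit is $I$. The diagonal entries are independent $\chi_n^2/n$ variables. By the central limit theorem, $\sqrt n\,\|K_{n,L}-I\|_{\max}$ asymptotically dominates the maximum of $m$ independent $\mathcal N(0,2)$ variables. So the exponent $1/2$ is optimal, and a factor $\sqrt{\log m}$ is necessary.

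**Depth.** Take the branch $h\mapsto Wh/\sqrt{1+\|h\|^2}$. Given its input, its output is a centered isotropic Gaussian vector. The law of large numbers gives $K_{\infty,L}(x,x)=q_L$, where

$$
q_0=1,\qquad q_\ell=q_{\ell-1}+L^{-2}\frac{q_{\ell-1}}{1+q_{\ell-1}}.
$$

Hence $K_\infty(x,x)=1$ and $q_L-1\in[1/(2L),1/L]$. The exponent of $L$ is optimal.

**Data.** In the first example take $D=X$ and unit Gaussian noise, so that $C^\lambda=K(K+\lambda I)^{-1}$. Since $K$ has rank at most $n$, the mean posterior variance is at most $n/m$. Its infinite-width value is $1/(1+\lambda)$. At fixed $\lambda$, polynomial dependence on $|D|$ in Theorem 2 is therefore unavoidable.

## 7 Conclusion

With one extra factor of $L$ in the prior, the prior kernel transfers across width and depth. At a fixed training horizon, the proxy size needed to match it depends polynomially on the accuracy and polylogarithmically on the amount of data. Appendix A lists what remains open.

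## A Limitations and future work

The number of steps is fixed, and the constants and logarithmic exponents grow quickly with it. The bounds therefore give scaling laws rather than numerical widths. The rate requires smoothness, and for ReLU we prove only conditional convergence. We do not treat $L^{-1/2}$ branches, a growing number of heads, learned normalization gains or gradient-norm clipping. The power of $|D|$ in Theorem 2 may not be optimal. We report no experiments.

## B Technical formulation of the network

Call a smooth function *regular* if each of its derivatives of positive order is bounded.

**Architecture.** An example is a sequence of vectors $x_s\in\mathbb R^{d_{\rm in}}$, $s\le n_{\rm ctx}$, with $|x_s|_1$ bounded by a constant. One-hot tokens and positions qualify. A *module* is a fixed finite acyclic network of the following layers, acting on vectors in $\mathbb R^n$ at each position:

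- a linear layer $u\mapsto Wu+b$ with its own parameters;
- a linear combination with fixed coefficients;
- an entrywise activation $\varphi$;
- the map $\operatorname{Norm}$, which divides a tuple $(u^1,\dots,u^H)$ by $(\epsilon+H^{-1}\sum_j\|u^j\|^2)^{1/2}$ with $\epsilon>0$, optionally after centering;
- an attention head, with a stochastic matrix $\pi$ common to all heads as its mask:

$$
o_s=\sum_{s'}\pi_{ss'}\kappa_{ss'}v_{s'},\qquad
\kappa_{ss'}=\frac{e^{\langle q_s,k_{s'}\rangle}}{\sum_{s''}\pi_{ss''}e^{\langle q_s,k_{s''}\rangle}}.
$$

The state $h$ at a position is a tuple of a fixed number of vectors. Each starts as an embedding $Ex_s+b$, and the tuple passes through an input module. Each of the $L$ residual layers then performs

$$
h\leftarrow h+L^{-1}\mathcal M_j(\operatorname{Norm}h)
$$

in turn for a fixed list of modules $\mathcal M_j$, with its own parameters. The normalization may be omitted if $\mathcal M_j$ has no attention. An output module produces $u$, read at the last position, and $f_c=\langle a_c,u\rangle+b_c^{\rm out}$. Inner products of tuples are summed over their components.

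Alternating attention and MLP modules gives a pre-norm Transformer. An empty list gives networks of fixed depth, including MLPs and Transformers with unscaled branches.

**Initialization.** All entries are independent. They are $\mathcal N(0,1/n)$ in hidden matrices and $\mathcal N(0,1)$ in embeddings, readouts and hidden biases. Each kind of tensor may be multiplied by a fixed constant, possibly zero. Output biases are deterministic and bounded.

**Assumption 1 (Smooth finite-step training).** Training runs for $T$ steps of (2) on deterministic minibatches. The functions $\varphi$ and $Q_t$ are regular. The optimizer may vary with the kind of tensor, but it is the same in every residual layer. The loss is either cross-entropy, or else $d_{\rm out}$ is fixed and the loss is smooth, with derivatives locally bounded uniformly over the labels.

This includes GELU, SiLU and tanh. It also includes SGD, momentum, and AdamW in the form $m/\sqrt{v+\epsilon^2}$ with $\epsilon>0$ and $0<\beta_2<1$.

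Constants $C$ may depend on $T$, the modules and the other fixed quantities above. They do not depend on $n$, $L$, $X$, $n_{\rm ctx}$, $d_{\rm in}$, $\pi$ or the minibatches. For cross-entropy they do not depend on $d_{\rm out}$.

## C Proofs of the theoretical statements

We use three standard Gaussian facts.

- A $\kappa$-Lipschitz function $g$ of a standard Gaussian vector satisfies $\mathbb P(|g-\mathbb Eg|>\kappa t)\le2e^{-t^2/2}$.
- A $kn\times kn$ matrix of independent centered Gaussians with variances at most $1/n$ has operator norm at most $C_k$, except with probability $e^{-n}$.
- If $Z_\alpha$ is centered Gaussian with covariance $\Sigma_\alpha$ affine in $\alpha$, then $\partial_\alpha\mathbb Eg(Z_\alpha)=\frac12\sum_{i,j}(\partial_\alpha\Sigma_\alpha)_{ij}\mathbb E\,\partial_i\partial_jg(Z_\alpha)$ for $g\in C_c^2$.

### C.1 Formal statement and proof of Theorem 1: prior-kernel stability

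We first prove a limit theorem for programs (Proposition 1). We then show that training is such a program (Lemma 7).

**Definition 1 (Program).** Fix an integer $P$. A program of depth $L$ has *sites* $0,\dots,L$. Each site owns matrices $W$ with $\mathcal N(0,1/n)$ entries and vectors $\omega$ with $\mathcal N(0,1)$ entries, all independent and used only at that site. The program computes *nodes* $z_a\in\mathbb R^n$ in at most $P$ *rounds*. An argument is *old* if it comes from an earlier round, and *new* otherwise. The instructions at a site are:

| Instruction | Value of $z_a$ |
|---|---|
| Input | $\omega$ or $\mathbf 1$ |
| Matrix | $Wz_b$ or $W^\top z_b$ |
| Average | $\sum_b\mu_bz_b$ |
| Map | $\psi(z_{b_1},\dots,z_{b_r})$, entrywise |
| Scale | $\beta(\langle z_b,z_c\rangle)\,z_e$ |
| Gate | $\beta(z_b)\odot z_c$, with $b$ old |
| Update | $z_{a,i}=\frac1n\sum_jQ(\Gamma^1_{ij},\dots,\Gamma^r_{ij})z_{e,j}$, where $\Gamma^t_{ij}=\sum_{b,c\text{ old}}\mu^t_{bc}z_{b,i}z_{c,j}$ |

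Here $r\le P$, and each deterministic coefficient family $\mu$ or $\mu^t$ has absolute sum at most $P$. The functions $\psi,\beta,Q$ are regular and $\beta$ is bounded. Their bounds, including bounds on their values at zero, are common to all nodes. There are two kinds of round.

- A *plain round* computes at most $P$ successive levels of nodes at site 0. Its arguments are earlier nodes of site 0 and final values of earlier streams.
- A *sweep* copies a family of site-0 nodes into a *stream* $h^0$ and visits sites $1,\dots,L$ in increasing or decreasing order. At the $m$th site it computes at most $P$ levels of nodes from $h^{m-1}$ and earlier nodes of that site. It then sets $h^m=h^{m-1}+L^{-1}y$ for a family $y$ of these nodes.

A level may contain any number of nodes, none of which uses another node of that level. Stream nodes belong to no site. No round uses both $W$ and $W^\top$. The instructions are the same for all $n$, all $L$ and all sites $\ell\ge1$, except that a coefficient of an Average may equal $1/L$. An *observable* is $F_{n,L}=\langle\mathbf1,z_a\rangle$ with $a$ at site 0.

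Let $M_0$ be the number of nodes at depth one. Until Lemma 7, constants depend only on $P$, the bounds on the functions, and an integer $k$ introduced below. In particular they do not depend on $M_0$.

**Lemma 1 (Propagation).** *Let $B\ge1$. Suppose that numbers $e_a\ge0$, indexed by the nodes of the first $p$ rounds, satisfy*

$$
e_a\le r_\ell+C\max_{b\text{ new argument}}e_b+B\max_{b\text{ old argument}}e_b\qquad(a\text{ at site }\ell).
$$

*Suppose also that copying does not increase them and that $e_{h^m}\le e_{h^{m-1}}+e_y/L$ along each stream. Put $\bar r=r_0+L^{-1}\sum_{\ell\ge1}r_\ell$. Then $e_a\le C'B^p(r_\ell+\bar r)$ at site $\ell$, and $e_a\le C'B^p\bar r$ on streams.*

*Proof.* Assume the conclusion for earlier rounds with a factor $B'\ge1$. In a plain round, unrolling the levels gives it with factor $CBB'$.

In a sweep, let $E_m$ be the largest value on $h^m$. Unrolling the levels at the $m$th site $\ell$ gives $e_a\le C(E_{m-1}+BB'(r_\ell+\bar r))$. Hence

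$$
E_m\le(1+C/L)E_{m-1}+CBB'(r_\ell+\bar r)/L .
$$

Since $E_0\le2B'\bar r$, summing gives $E_m\le CBB'\bar r$. ∎

**An interpolating program.** Fix $k\ge1$ and split $N=kn$ coordinates into $k$ blocks of size $n$. Let $\Pi$ be the matrix that averages within blocks. For $\alpha\in[0,1]$ set

$$
\sigma=N^{-1}\mathbf1\mathbf1^\top+\alpha\Delta,\qquad \Delta=\Pi-N^{-1}\mathbf1\mathbf1^\top .
$$

Then $0\le\sigma_{ij}\le1/n$, $|\Delta_{ij}|\le1/n$ and $\|\Delta\|_F\le\sqrt k$.

Run the program in $\mathbb R^N$ with $W_{ij}=\sqrt{\sigma_{ij}}\,\xi_{ij}$, and normalize $\|\cdot\|$ and observables by $N$. When computing coordinate $i$ of a Scale or an Update, replace $\frac1n\sum_j$ by $\sum_j\sigma_{ij}$. At $\alpha=0$ this is the program of width $kn$. At $\alpha=1$ it consists of $k$ independent programs of width $n$. Write $\xi$ for the standard Gaussian vector formed by all $\xi_{ij}$ and all $\omega$.

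We also clip. Let $\delta\le1/4$, let $\Lambda\ge\log(knLM_0/\delta)$ exceed a suitable constant, and put

$$
R_0=\Lambda,\qquad R_p=R_{p-1}^{P+3},\qquad R=R_P .
$$

We assume throughout that $n\ge R^C$ for a large enough $C$. Call Matrix nodes and Gaussian Inputs *raw*. After each raw node of round $p$, insert the Map $t\mapsto R_p\tau(t/R_p)$ and use its output in place of the raw node. Here $\tau$ is regular, equals the identity on $[-1,1]$, and satisfies $|\tau|\le2$. These Maps are regular uniformly in $R_p$.

Let $\mathcal G$ be the convex set on which every $\|W\|_{\rm op}$ and every $\|\omega\|$ is at most $C_0$. For a large constant $C_0$, $\mathbb P(\mathcal G^c)\le LM_0e^{-n}$. We write $2\mathcal G$ for the same set with $2C_0$, and $\mathbb E'$ for expectation restricted to $2\mathcal G$.

**Derivatives.** For a node $a$ at a site, let $A_{ab}$ and $B_{abc}$ be the first and second derivatives of its instruction with respect to the arguments $z_b,z_c$. For a 3-tensor, let $\|\cdot\|_*$ be the largest Frobenius norm obtained by contracting any one index with a unit vector.

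Let $\mathsf p_{ab}$ be the total absolute coefficient of the $\mu$-terms containing $z_b$, plus one if $z_b$ is an argument in another role. Then $\sum_b\mathsf p_{ab}\le C$.

Finally, let $G_{ab}$ be the derivative of $z_a$ with respect to an additive perturbation of node $b$. The second index of $G$ always ranges over non-stream nodes.

**Lemma 2 (Deterministic bounds).** *On $2\mathcal G$, the following hold for each node $a$ of round $p$ in the clipped program.*

*(a) $\|z_a\|\le C$. Unless $a$ is raw, $|z_a|_\infty\le CR_p$.*

*(b) $\|A_{ab}\|_F\le C\sqrt n\,\mathsf p_{ab}$. Also $\|A_{ab}\|_{\rm op}\le C\mathsf p_{ab}$, except for the first argument of a Gate, where the bound is $CR_p$.*

*(c) $\sum_c\|B_{abc}\|_*\le R^C\mathsf p_{ab}$.*

*(d) There are deterministic $\mathsf g_{ab}\ge\|G_{ab}\|_{\rm op}$ with $\sum_b\mathsf g_{ab}\le CR_p^P$. If $\ell\ge1$ and $a$ is not at site $\ell$, then $\sum_{b\text{ at }\ell}\mathsf g_{ab}\le R^C/L$.*

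*(e) As functions of $\xi$, $z_a$ is $R^C$-Lipschitz in Euclidean norm and $G_{ab}$ is $\mathsf g'_{ab}$-Lipschitz in Frobenius norm. The $\mathsf g'_{ab}$ are deterministic and $\sum_b\mathsf g'_{ab}\le R^C$.*

*Proof.* (a) Induct on the round. The matrix $(\sigma_{ij}Q(\Gamma_{ij}))$ has Frobenius norm at most $C$, because $Q$ grows at most linearly and old nodes are bounded. Every instruction therefore satisfies $\|z_a\|\le C(1+\max_b\|z_b\|)$, and Lemma 1 applies.

By Cauchy–Schwarz in $j$, an Update then satisfies $|z_{a,i}|\le C(1+\max_b|z_{b,i}|)$. So do Average, Map, Scale and Gate. The clipped nodes are bounded by $2R_p$, so Lemma 1 also gives the second bound.

(b) For an Update, the derivative in $z_e$ is the matrix just bounded. A term $\mu^t_{bc}$ contributes a diagonal matrix to the derivative in $z_b$, with entries

$$
\mu^t_{bc}\sum_j\sigma_{ij}\,\partial_tQ(\Gamma_{ij})\,z_{c,j}z_{e,j}=O(|\mu^t_{bc}|).
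$$

It contributes the matrix $(\mu^t_{bc}\sigma_{ij}\partial_tQ(\Gamma_{ij})z_{b,i}z_{e,j})$ to the derivative in $z_c$, and this has Frobenius norm $O(|\mu^t_{bc}|)$.

For a Scale, the derivative in $z_e$ is diagonal and bounded. The derivative in $z_b$ has Frobenius norm at most $C|z_c||z_e|/n\le C$, and likewise for $z_c$. For a Gate, the derivative in $z_b$ is $\operatorname{diag}(\beta'(z_b)\odot z_c)$, which (a) bounds in both norms. The remaining cases are immediate. These estimates hold at all arguments satisfying (a), which is a convex condition.

(c) Differentiating once more and using (a) gives

$$
|(B_{abc})_{ijl}|\le R^C\mathsf p_{abc}\Big(1_{i=j=l}+\frac{1_{i=j}+1_{i=l}+1_{j=l}}n+\frac1{n^2}\Big),
$$

where $\mathsf p_{abc}=\mathsf p_{ab}\mathsf p_{ac}+\sum_t(|\mu^t_{bc}|+|\mu^t_{cb}|)$. The tensor in parentheses has $\|\cdot\|_*\le C$, and $\sum_c\mathsf p_{abc}\le C\mathsf p_{ab}$.

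(d) The chain rule reads $G_{ab}=1_{a=b}I+\sum_cA_{ac}G_{cb}$ at sites, and $G$ follows the stream recursion on streams. Define $\mathsf g$ by the same recursions, with the bounds of (b) in place of $A$. Apply Lemma 1 with $B=CR_p$ to the two sums.

(e) Let a dot denote differentiation along a unit direction in $\xi$. Then $\|\dot W\|_F\le n^{-1/2}$, so the direct perturbation of each raw node has Euclidean norm at most $C$. By (d), $|\dot z_a|\le R^C$. Now $\|\dot A_{cd}\|_F\le R^C\mathsf p_{cd}$, by (c) for nonlinear nodes and by the bound on $\dot W$ for Matrix nodes. Finally,

$$
\dot G_{ab}=\sum_{c,d}G_{ac}\dot A_{cd}G_{db},
$$

so we may take $\mathsf g'_{ab}=R^C\sum_{c,d}\mathsf g_{ac}\mathsf p_{cd}\mathsf g_{db}$. ∎

For a Matrix node $c$, write $u_c$ for its argument. Let $\mathcal F_W$ and $\mathcal B_W$ be the sets of nodes that use $W$ and $W^\top$, respectively. With $\mathbf e_i$ the coordinate vectors,

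$$
\partial_{W_{ij}}z_b=\sum_{c\in\mathcal F_W}u_{c,j}\,G_{bc}\mathbf e_i+\sum_{c\in\mathcal B_W}u_{c,i}\,G_{bc}\mathbf e_j . \tag{4}
$$

Let $\mathsf m(n,L)$ be a median of the unclipped observable $F_{n,L}$.

**Lemma 3 (Clipping is inactive).** *Take $k=1$. With probability at least $1-\delta$, the clipped and unclipped programs agree and $|F_{n,L}-\mathsf m(n,L)|\le R^C/\sqrt n$.*

*Proof.* Consider coordinate $i$ of a node $z_a=Wz_b$ in round $p$ of the clipped program. The case of $W^\top$ is symmetric. By (4), the derivative of $z_b$ with respect to row $i$ of $W$ is

$$
\sum_{c\in\mathcal F_W}G_{bc}\mathbf e_iu_c^\top+\sum_{c\in\mathcal B_W}u_{c,i}G_{bc}. \tag{5}
$$

On $\mathcal G$, the first sum has nuclear norm at most $CR^P\sqrt n\le n$.

Round $p$ does not use $W^\top$, so only nodes $c$ of earlier rounds contribute to the second sum. For these, $|u_{c,i}|\le CR_{p-1}$. Put $e_d=\sum_c\|G_{dc}\|_F$, summed over these $c$. For $d$ in an earlier round, Lemma 2(d) gives $e_d\le C\sqrt nR_{p-1}^P$.

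For $d$ in round $p$, use the chain rule. Bound $\|AG\|_F$ by $\|A\|_F\|G\|_{\rm op}$ for old arguments and by $\|A\|_{\rm op}\|G\|_F$ for new ones. Lemma 2(b) gives

$$
e_d\le C\sqrt nR_{p-1}^P+C\max_{d'\text{ new argument}}e_{d'} .
$$

Lemma 1 yields $e_b\le C\sqrt nR_{p-1}^P$. The nuclear norm is at most $\sqrt n$ times the Frobenius norm. Thus (5) has nuclear norm at most $n\kappa$, where $\kappa=CR_{p-1}^{P+1}$ does not involve $R_p$.

Condition on everything except row $i$. Write that row as $\zeta/\sqrt n$ and put $v(\zeta)=z_b/\sqrt n$, so that $z_{a,i}=\zeta^\top v$. On the convex slice of $\mathcal G$, both $|v|$ and the nuclear norm of $Dv$ are at most $\kappa$.

For $t=\pm1/(2\kappa)$, the map $\zeta\mapsto\zeta-tv(\zeta)$ is therefore injective on the slice. The moduli of the eigenvalues of $tDv$ sum to at most $1/2$, so the Jacobian determinant has modulus at least $1/2$. The image has Gaussian measure at most one, and a change of variables gives

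$$
\tfrac12\,\mathbb E\big[1_{\mathcal G}\exp(t\zeta^\top v-t^2|v|^2/2)\big]\le1 .
$$

Consequently

$$
\mathbb P(\mathcal G,\ |z_{a,i}|>R_p)\le6e^{-R_p/(2\kappa)}\le6e^{-2\Lambda}.
$$

Gaussian Inputs obey the same final bound. By a union bound, except with probability $\delta/2$, $\mathcal G$ holds and no coordinate is changed by clipping.

By Lemma 2(e), the clipped observable is $R^C/\sqrt n$-Lipschitz on $\mathcal G$. Extend it to all $\xi$ with the same constant and apply Gaussian concentration. This places $F_{n,L}$ in a deterministic interval of length $R^C/\sqrt n$ with probability $1-\delta$. That interval must contain the median. ∎

**Lemma 4 (Agreement of the blocks).** *Consider the clipped interpolating program at any $\alpha$.*

*(a) Suppose that $x(\xi)\in\mathbb R^N$ is $\kappa$-Lipschitz on $2\mathcal G$ and equivariant under permutations of the blocks. Then $\mathbb P(2\mathcal G,\ |\Delta x|_\infty>\kappa t/\sqrt n)\le2k^2e^{-t^2/4}$.*

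*(b) Every Update satisfies $\mathbb E'\max_i\big|\sum_j\Delta_{ij}Q(\Gamma_{ij})z_{e,j}\big|\le R^C/\sqrt n$.*

*Proof.* (a) The difference between the means of $x$ over two blocks is $\kappa\sqrt{2/n}$-Lipschitz on $2\mathcal G$. It changes sign when those blocks are exchanged in all rows, columns and input vectors. This exchange is an isometry of $\xi$ that preserves $2\mathcal G$. Extend the difference with the same Lipschitz constant and take its odd part. The result has mean zero, so Gaussian concentration applies. Each coordinate of $\Delta x$ is an average of such differences.

(b) We replace the random numbers $z_{b,i}$ by free variables $g_b\in[-CR,CR]$ and bound the supremum over $g$. There may be very many of these variables, so we first reduce their number.

Put $\Gamma_j^t(g)=\sum_{b,c}\mu^t_{bc}g_bz_{c,j}$, which is bounded by $CR^2$. After a smooth cutoff, Fourier inversion on this range gives

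$$
Q(\Gamma)=\int e^{\mathrm i\,w\cdot\Gamma/R^2}q(w)\,dw,\qquad \int(1+|w|)^3|q(w)|\,dw\le R^C .
$$

Fix $w$. Sample a pair $(b,c)$ with probability proportional to $|\sum_tw_t\mu^t_{bc}|$, or arbitrarily if all these numbers vanish. Then $w\cdot\Gamma_j(g)/R^2$ is the mean of $Y_j=\vartheta_{bc}g_bz_{c,j}$, for deterministic $\vartheta_{bc}$ with $|\vartheta_{bc}|\le C|w|/R^2$. In particular $|Y_j|\le C_1|w|$.

Put $\nu=1+C_1^2|w|^2$, and take a Poisson$(\nu)$ number $U$ of independent samples. The Poisson generating function gives

$$
e^{\mathrm i\,w\cdot\Gamma_j(g)/R^2}=\mathbb E_{\rm samples}\prod_{l\le U}\big(1+\mathrm iY_j^{(l)}/\nu\big).
$$

Every subproduct has modulus at most $V=(1+1/\nu)^{U/2}$, and $\mathbb EV^2=e$.

Fix the samples and put $x_j=z_{e,j}\prod_l(1+\mathrm iY_j^{(l)}/\nu)$. Treat the $U$ occurrences of $g$ as separate variables. Since $x$ is affine in each of them, the supremum of $|\Delta x|_\infty$ is attained at one of $2^U$ vertices. At each vertex, $x$ is equivariant and $V(1+U)R^C$-Lipschitz. Part (a), applied to real and imaginary parts, bounds the expected maximum by $V(1+U)^{3/2}R^C/\sqrt n$.

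By Cauchy–Schwarz, the mean of this bound over the samples is at most $(1+|w|)^3R^C/\sqrt n$. Integrate against $|q|$. ∎

In the next two lemmas take $\delta=1/n$ and $\Lambda=C\log(3nLM_0)$. Both use a smooth cutoff $\chi(W,\omega)\in[0,1]$ that equals one on $\mathcal G$ and zero outside $2\mathcal G$. Mollifying the indicator of $\frac32\mathcal G$ at scale $1/N$ in each coordinate gives such a $\chi$, with first and second partial derivatives at most $CN^2$. In the Gaussian interpolation formula, all terms that differentiate $\chi$ are supported outside $\mathcal G$. Their total is at most $(RnLM_0)^Ce^{-n}\le1/n$.

**Lemma 5 (Multiplying the width).** $|\mathsf m(kn,L)-\mathsf m(n,L)|\le R^C/\sqrt n$.

*Proof.* Let $F$ be the observable of the clipped interpolating program. Since $|\chi F|\le C$, Lemma 3 shows that the values of $\mathbb E[\chi F]$ at $\alpha=0$ and $\alpha=1$ are within $R^C/\sqrt n$ of the two medians. Up to the cutoff terms, its derivative in $\alpha$ is $\mathbb E[\chi\,\mathcal DF]$, where

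$$
\mathcal D=\partial_\alpha+\tfrac12\sum_W\sum_{i,j}\Delta_{ij}\,\partial^2_{W_{ij}} .
$$

Here $\partial_\alpha$ acts on the Scale and Update instructions, with the matrices held fixed.

The chain rule gives $\mathcal Dz_a=\sum_bA_{ab}\mathcal Dz_b+\rho_a$ for a source $\rho_a$, and streams have no source. Hence $\mathcal Dz_a=\sum_bG_{ab}\rho_b$. By Lemma 2(d), it suffices to prove $\mathbb E'\|\rho_a\|\le R^C/\sqrt n$ for every $a$. There are three kinds of source.

*Explicit dependence on $\alpha$.* For an Update this is Lemma 4(b). For a Scale the source is a bounded entrywise multiple of $z_e\odot\Delta(z_b\odot z_c)$. Lemma 4(a) applies because $z_b\odot z_c$ is $R^C$-Lipschitz.

*Second derivatives of instructions.* This source is $\frac12\sum_{b,b'}B_{abb'}[Z_{bb'}]$. By (4),

$$
Z_{bb'}=\sum_W\sum_{i,j}\Delta_{ij}\,\partial_{W_{ij}}z_b\,(\partial_{W_{ij}}z_{b'})^\top=\sum_{c,c'}G_{bc}Y_{cc'}G_{b'c'}^\top .
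$$

The last sum is over pairs of nodes that use the same matrix, and

$$
Y_{cc'}=\begin{cases}\operatorname{diag}\big(\Delta(u_c\odot u_{c'})\big)&\text{in the same orientation},\\ \operatorname{diag}(u_{c'})\,\Delta\,\operatorname{diag}(u_c)&\text{in opposite orientations}.\end{cases}
$$

In both cases $\mathbb E'\|Y_{cc'}\|_F\le R^C$. The first case follows from Lemma 4(a), and the second from $\|\Delta\|_F\le\sqrt k$. Lemma 2(d) gives $\mathbb E'\|Z_{bb'}\|_F\le R^C$. Now use $|B[Z]|\le\|B\|_*\|Z\|_F$ and Lemma 2(c), and divide by $\sqrt N$.

*Matrix nodes.* For $z_a=Wz_b$, the source is

$$
\rho_{a,i}=\sum_j\Delta_{ij}\partial_{W_{ij}}z_{b,j}
=\sum_{c\in\mathcal F_W}\sum_j\Delta_{ij}u_{c,j}(G_{bc})_{ji}+\sum_{c\in\mathcal B_W}u_{c,i}\sum_j\Delta_{ij}(G_{bc})_{jj}.
$$

The first sum is at most $\sum_c\mathsf g_{bc}|u_c|/n\le R^C/\sqrt n$. The diagonal of $G_{bc}$ is an equivariant $\mathsf g'_{bc}$-Lipschitz vector. By Lemma 4(a), the expected maximum over $i$ of the second sum is at most $CR\sum_c\mathsf g'_{bc}/\sqrt n$ in absolute value. Transposes are treated in the same way. ∎

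**Lemma 6 (Multiplying the depth).** $|\mathsf m(n,kL)-\mathsf m(n,L)|\le R^C(n^{-1/2}+L^{-1})$.

*Proof.* Use the clipped program of width $n$ and depth $kL$. Group the sites $\ell\ge1$ into $L$ consecutive groups of size $k$. Let $\xi^\ell$ be the standard Gaussian vector of site $\ell$. Give corresponding entries at distinct sites of a group correlation $\alpha$. Up to the cutoff terms,

$$
\partial_\alpha\mathbb E[\chi F]=\sum_{\{\ell,\ell'\}}\mathbb E[\chi\,\mathcal D_{\ell\ell'}F],\qquad
\mathcal D_{\ell\ell'}=\sum_\iota\partial_{\xi^\ell_\iota}\partial_{\xi^{\ell'}_\iota}.
$$

The outer sum runs over the at most $k^2L$ pairs of distinct sites in a common group.

Fix one pair and compute the sources as in Lemma 5. By Lemma 2(d,e), the derivative $D_\ell z_b$ with respect to $\xi^\ell$ has operator norm at most $R^C$. If $b$ is not at site $\ell$, the bound improves to $R^C/L$.

A nonlinear node has source $\sum_{b,c}B_{abc}[D_\ell z_b(D_{\ell'}z_c)^\top]$. No node has arguments at both sites. Since $\|\cdot\|_F\le\sqrt n\|\cdot\|_{\rm op}$, this source has norm $\|\cdot\|$ at most $R^C/L$ at sites $\ell$ and $\ell'$, and at most $R^C/L^2$ elsewhere.

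A node $Wz_b$ at site $\ell$ has a source with coordinates $n^{-1}\sum_j\partial_{W'_{ij}}z_{b,j}$, where $W'$ is the corresponding matrix at $\ell'$. By (4), each coordinate is at most $CR\sum_{c\text{ at }\ell'}\mathsf g_{bc}\le R^C/L$. The same holds for transposes and with the sites exchanged. Other Matrix nodes have no source.

Lemma 2(d) now gives $|\mathcal D_{\ell\ell'}F|\le R^C/L^2$. So $\mathbb E[\chi F]$ changes by at most $R^C/L+1/n$ along the path.

At $\alpha=1$, all sites of a group have the same initial weights. Compare this program, on $\mathcal G$, with the clipped program of depth $L$ that uses those weights once per group. For a site node of the latter, let $e_a$ be its largest $\|\cdot\|$-distance from its counterparts. Compare streams at the group boundaries.

Within a group, the finer stream moves by at most $C/L$. Coefficients equal to $1/L$ also change by at most $1/L$. By Lemma 2(a,b), Lemma 1 applies with $r_\ell=C/L$ and $B=CR$. The two observables thus differ by at most $R^C/L$. Lemma 3 identifies the endpoints with the medians, up to $R^C/\sqrt n$. ∎

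**Proposition 1 (Quantitative Master Theorem).** *For each observable there are numbers $F_{\infty,L}$ and $F_\infty$ with the following property. If $0<\delta\le1/4$, $\Lambda=\log(nLM_0/\delta)$ and $n\ge C\Lambda^C$, then*

$$
\mathbb P\Big(|F_{n,L}-F_{\infty,L}|>\frac{C\Lambda^C}{\sqrt n}\Big)\le\delta .
$$

*Moreover, $|F_{\infty,L}-F_\infty|\le C\log^C(3LM_0)/L$ for every $L$.*

*Proof.* Recall that $R$ is a fixed power of the logarithm. Lemma 5 with $k=2$ shows that $\mathsf m(2^jn,L)$ converges as $j\to\infty$. The total error is at most

$$
C\sum_{j\ge0}(\Lambda+j)^C(2^jn)^{-1/2}\le C'\Lambda^Cn^{-1/2}.
$$

The limit does not depend on the starting width. Indeed, for each fixed $k$, Lemma 5 gives $\mathsf m(2^jk,L)-\mathsf m(2^j,L)\to0$. Call the limit $F_{\infty,L}$. Lemma 3 proves the first claim.

Next apply Lemma 6 at width $n=\lceil C'L^2\log^{C'}(3LM_0)\rceil$, with $C'$ large. Together with the width bound, it gives

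$$
|F_{\infty,kL}-F_{\infty,L}|\le C_k\log^{C_k}(3LM_0)/L .
$$

The same dyadic argument, now in $L$, proves the second claim. ∎

**Lemma 7 (Training is a program).** *Under Assumption 1 there is a program with $P\le C$ and $M_0\le CM^C$ whose observables include, on $\mathcal G$, all trained outputs and all entries of $K_{n,L}$. On $\mathcal G$ these quantities are bounded by $C$.*

*Proof.* We first normalize the sensitivities so that their bounds do not depend on the context length. Let $s_0$ be the last position and define the probability vector

$$
w^\top=\sum_{j\ge0}2^{-j-1}\mathbf e_{s_0}^\top\pi^j .
$$

Then $w_{s_0}\ge1/2$ and $w^\top\pi\le2w^\top$ entrywise. Positions with $w_s=0$ cannot affect the output, so we discard them. The matrix $\pi^*_{s's}=w_s\pi_{ss'}/w_{s'}$ has row sums at most two.

A sensitivity $r_s$ is the gradient of one output, or of one example's loss, with respect to a vector at position $s$. It is multiplied by $nL$ inside a branch and by $n$ elsewhere. We store $\tilde r_s=r_s/w_s$. Only attention mixes positions. With $m_{ss'}=\kappa_{ss'}\langle\tilde r^o_s,v_{s'}-o_s\rangle$, its backward equations are

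$$
\tilde r^q_s=\sum_{s'}\pi_{ss'}m_{ss'}k_{s'},\qquad
\tilde r^k_{s'}=\sum_s\pi^*_{s's}m_{ss'}q_s,\qquad
\tilde r^v_{s'}=\sum_s\pi^*_{s's}\kappa_{ss'}\tilde r^o_s. \tag{6}
$$

Let $\mu_t$ be the probability weights of minibatch $t$. The scaled gradient of a hidden matrix is

$$
\gamma\,\partial_{W_{ij}}\mathcal L_t=\sum_{x,s}\mu_t(x)\,w_s\,\tilde r_{s,i}(x)\,u_{s,j}(x)=:\Gamma^t_{ij}. \tag{7}
$$

Its coefficients sum to one. Unrolling (2) gives $W_t=c\,W_0+n^{-1}(Q(\Gamma_{ij}))_{ij}$ for a constant $c$ and a regular $Q$.

For cross-entropy, the backward pass starts from $\sum_cp_ca_c-a_y$, where $p$ is the softmax. Here $d_{\rm out}p_c$ is $e^{f_c}$ divided by the average of the $e^{f_{c'}}$. So this sum is also an average with scalar multipliers.

*Bounds.* Work on $\mathcal G$, where the columns of the embeddings, the readouts and the hidden biases count as Gaussian Inputs. Suppose that at step $t$ all matrices have bounded operator norm, all vector parameters have bounded $\|\cdot\|$, and the output biases are bounded.

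A normalized branch then has bounded output, and a branch without attention grows at most linearly. Since $(1+C/L)^L\le e^C$, all forward vectors, attention logits and outputs are bounded. By (6), the backward map of each module is bounded in the norm $\max_s\|\tilde r_s\|$. So all stored sensitivities are bounded too.

By (7), the next optimizer increment of each matrix has bounded Frobenius norm. The increments of the other parameters are bounded likewise. Induction gives these bounds up to step $T$.

All scalars thus remain in fixed compact ranges, with denominators bounded away from zero. We may replace every scalar function by a bounded regular function that agrees with it on the relevant range.

*Instructions.* Store scalars as constant vectors. Inner products and scalar multiples are Scales. Sums over examples, positions, input coordinates and classes are Averages. Activations, scalar functions and optimizer steps for vector parameters are Maps. Multiplication by $\varphi'$ of a forward vector is a Gate. A product with $W_t$ or $W_t^\top$ combines one Matrix and one Update instruction.

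Place residual layer $\ell$ at site $\ell$ and everything else at site 0. Each forward or backward pass is one sweep between two plain rounds, run on all examples in parallel. Forward rounds use only $W$, and backward rounds use only $W^\top$. The first arguments of Gates and the factors in (7) are old when they are used.

After step $T$, run a forward pass and the backward passes for all outputs in parallel. By (3), the kernel of a linear layer is built from products of bounded scalars, averaged with weights $w_sw_{s'}$. For an embedding, $x_s^\top x'_{s'}$ replaces $\langle u_s,u'_{s'}\rangle$. The readout and output bias contribute $1_{c=c'}(1+\langle u,u'\rangle)$. One more sweep forms the average over residual layers. The counts of rounds, levels and nodes are as claimed. ∎

**Theorem (Formal statement of Theorem 1).** *Consider the network of Appendix B under Assumption 1, with the prior of Section 4. There are deterministic pairs $(f_{\infty,L},K_{\infty,L})$ and $(f_\infty,K_\infty)$ with the following properties. Let $0<\delta\le1/4$, $\Lambda=\log(nM/\delta)$ and $n\ge C\Lambda^C$. With probability at least $1-\delta$, all entries of $f_{n,L}$ and $K_{n,L}$ on $X$ are bounded by $C$, and*

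$$
\|f_{n,L}-f_{\infty,L}\|_{\max}+\|K_{n,L}-K_{\infty,L}\|_{\max}\le\frac{C\Lambda^C}{\sqrt n}. \tag{8}
$$

*For every $L$,*

$$
\|f_{\infty,L}-f_\infty\|_{\max}+\|K_{\infty,L}-K_\infty\|_{\max}\le\frac{C\log^C(3M)}L. \tag{9}
$$

*The same holds for the kernel of any subset of parameter tensors chosen identically in all residual layers.*

*Proof.* Apply Proposition 1 to the observables of Lemma 7. Take a union bound over the at most $2M^2$ entries and the event $\mathcal G^c$. Restricting to a subset of tensors only removes terms from the final sums. ∎

For ReLU, choose regular approximations $\varphi_\rho$, with $\rho=1,\frac12,\frac13,\dots$, such that

$$
|\varphi_\rho-\mathrm{ReLU}|\le\rho,\qquad 0\le\varphi_\rho'\le1,\qquad \varphi'_\rho(z)=1_{z>0}\ \text{ for }|z|>\rho .
$$

Mollify the optimizer, and the loss if it is not smooth, at the same scale. Let $(f^\rho_{\infty,L},K^\rho_{\infty,L})$ be the resulting deterministic limit.

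**Corollary 1 (ReLU and Lipschitz optimizers).** *Let $\varphi$ be ReLU, with $\varphi'(0)=0$, and let each $Q_t$ be globally Lipschitz. For fixed $d_{\rm out}$, allow any loss whose gradient is locally bounded and locally Lipschitz, uniformly over the labels. Let the depth and the data vary with $n$, subject to $\log(3M)=n^{o(1)}$. Assume that almost surely*

$$
\lim_{\rho\downarrow0}\limsup_n\max_z\frac1n\#\{i:|z_i|\le\rho\}=0,\qquad
\limsup_n\max_{\tilde r}\frac1n\sum_i\tilde r_i^4<\infty .
$$

*Here $z$ ranges over all ReLU inputs, and $\tilde r$ over the stored sensitivities of their outputs. Then almost surely*

$$
\lim_{\rho\downarrow0}\limsup_n\big(\|f_{n,L}-f^\rho_{\infty,L}\|_{\max}+\|K_{n,L}-K^\rho_{\infty,L}\|_{\max}\big)=0 .
$$

*If the data are fixed and $L$ is constant or tends to infinity, the outputs and the kernel converge almost surely to deterministic limits.*

For an MLP of fixed depth on fixed data, the displayed hypothesis follows from Assumption 2 of Bergna et al. The last sentence is then the convergence asserted in their Theorem 1.

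*Proof.* Run the exact and smoothed networks from the same initialization. By Borel–Cantelli, $\mathcal G$ eventually holds almost surely. The bounds in Lemma 7 use only first-order bounds on the functions, so they are uniform in $\rho$. The same is true of Lemma 2(b), apart from the first argument of a Gate.

Let $e_a$ be the $\|\cdot\|$-distance between corresponding nodes. Every instruction other than a Gate gives $e_a\le C\rho+C\max_be_b$.

At a Gate, the two multipliers can differ only where $|z_{b,i}|\le\rho+\sqrt{e_b}$ or where the two preactivations differ by more than $\sqrt{e_b}$. The second set contains at most a fraction $e_b$ of the coordinates. Hölder's inequality gives

$$
e_a\le e_c+\Big(\frac1n\sum_iz_{c,i}^4\Big)^{1/4}\Big(\frac1n\#\{i:|z_{b,i}|\le\rho+\sqrt{e_b}\}+e_b\Big)^{1/4},
$$

where $z$ refers to the exact network. The node $b$ is old. Induction on rounds with Lemma 1 therefore gives $\lim_\rho\limsup_n\max_ae_a=0$.

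For each $\rho$, apply (8) with $\delta=n^{-2}$ and Borel–Cantelli. This proves the first claim. For fixed data, the smoothed networks have deterministic limits, using (9) when $L\to\infty$. The comparison shows that these limits are Cauchy as $\rho\downarrow0$, and that the exact network converges to their limit. ∎

### C.2 Formal statement and proof of Theorem 2: posterior-covariance stability

From here on, the likelihood is either softmax, or scalar Gaussian with fixed positive noise and bounded labels. Primes refer to the target.

**Theorem (Formal statement of Theorem 2).** *Suppose the entries of $f,f',K,K'$ are bounded by a constant, and $\|f-f'\|_{\max}+\|K-K'\|_{\max}\le\varepsilon\le1$. Then for every $\lambda>0$,*

$$
\lambda\,\|C^\lambda-C'^{\lambda}\|_{\max}\le C\varepsilon\,(1+|D|/\lambda).
$$

For two networks trained on the same minibatches, Theorem 1 supplies the bound $\varepsilon$ with probability $1-2\delta$. One may take the sum of (8) and (9) over the two networks, and omit (9) when their depths agree.

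*Proof.* Write $K=\Phi\Phi^\top$ with $\Phi=JS^{1/2}$. By (1), $C^\lambda=\Phi(\Phi^\top\Omega\Phi+\lambda I)^{-1}\Phi^\top$. Completing the square gives

$$
\lambda\,v^\top C^\lambda v=\min_u\big\{(v-\Omega^{1/2}u)^\top K(v-\Omega^{1/2}u)+\lambda|u|^2\big\}. \tag{10}
$$

Let $|v|_1\le2$. Comparison with $u=0$ shows that the minimum is at most $C$, so the minimizer satisfies $\lambda|u|^2\le C$.

Every sign vector $\varsigma$ satisfies $\varsigma^\top\Omega\varsigma\le C|D|$. For softmax this holds because each example contributes the variance of a $\pm1$ variable. Hence $|\Omega^{1/2}u|_1^2\le C|D|\,|u|^2\le C|D|/\lambda$.

First replace $K$ by $K'$ and keep $\Omega$. Using each minimizer in the other problem shows that (10) changes by at most $C\varepsilon(1+|D|/\lambda)$.

For Gaussian regression $\Omega'=\Omega$. For softmax, corresponding class probabilities have ratios in $[e^{-2\varepsilon},e^{2\varepsilon}]$. A variance is a minimum of mean squares, so $e^{-2\varepsilon}\Omega\preceq\Omega'\preceq e^{2\varepsilon}\Omega$. Replacing $\Omega$ by $\Omega'$ thus multiplies (10) by a factor in the same interval, and changes it by at most $C\varepsilon$. Polarization with $v=\mathbf e_i\pm\mathbf e_j$ finishes the proof. ∎

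### C.3 Formal statement and proof of Theorem 3: precision and decision transfer

**Theorem (Formal statement of Theorem 3).** *Keep the hypotheses of Theorem 2. Fix $0<\lambda_-\le\lambda_+<\infty$ and put $\varepsilon_*=\varepsilon(1+\lambda_-^{-1}+|D|\lambda_-^{-2})$. Let $\lambda^\star$ minimize the proxy's mean predictive NLL over $[\lambda_-,\lambda_+]$ on a validation set in $X$. Then*

$$
\mathrm{NLL}'(\lambda^\star)-\min_{\lambda\in[\lambda_-,\lambda_+]}\mathrm{NLL}'(\lambda)\le C\varepsilon_* .
$$

*Suppose also that each action in a finite set has a score that is 1-Lipschitz in $(f,C^\lambda)$ for $\|\cdot\|_{\max}$. At any $\lambda$ in the interval, the target's score for the proxy's best action is within $C\varepsilon_*$ of the target's best score.*

*Proof.* By Theorem 2, the two means and the two covariances differ entrywise by at most $C\varepsilon_*$ throughout the interval.

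For regression, the predictive variance is at least the noise variance and the residual is bounded. The NLL of each example is therefore Lipschitz in its mean and variance.

For softmax, direct differentiation gives

$$
\sum_c|\partial_cp_y|\le2p_y,\qquad \sum_{c,c'}|\partial_c\partial_{c'}p_y|\le6p_y .
$$

Interpolate the mean and covariance of the Gaussian logits linearly. The interpolation formula extends to $p_y$, whose derivatives are bounded. It shows that $\log\mathbb Ep_y$ changes by at most $2\|f-f'\|_{\max}+3\|C^\lambda-C'^\lambda\|_{\max}$.

In both cases the NLL curves differ uniformly by at most $C\varepsilon_*$, and so do the action scores. An optimizer of one function is suboptimal for another by at most twice their uniform distance. This proves both claims. ∎
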